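# The Optimum Accelerated Overrelaxation Method for Nonlocal Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimum Accelerated Overrelaxation (AOR) method for lexicographically ordered difference equations of fractional Laplacian type, of order $0<\gamma<2$ and mesh size $1/N$. The optimum SOR method has a convergence rate of order $N^{-\gamma/2}$. The AOR method attains a rate bounded away from zero if $\gamma<1$, of order $(\log N)^{-2}$ if $\gamma=1$, and of order $N^{-2\gamma(\gamma-1)/(3\gamma-2)}$ if $\gamma>1$. No real parameters improve these orders; for $\gamma>1$ this is proved in dimension at least two. For the Grünwald–Letnikov scheme with $\gamma<1$, the AOR method is asymptotically optimal in the energy norm among all lower triangular splittings. Finally, it solves the piecewise constant Galerkin equations of the single layer potential, on a quasi-uniform polyhedral mesh ordered along a generic direction, in $O(\log^2 n)$ sweeps per digit, where $n$ is the number of unknowns.

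**1. Introduction.** Let $Ax=b$ be a linear system of order $n$, and write $A=D-A_L-A_U$, where $D$ is diagonal and $A_L$, $A_U$ are strictly lower and upper triangular. The AOR method of Hadjidimos [1] has the iterative matrix

$$L_{r,\omega}=I-\omega(D-rA_L)^{-1}A,$$

with real parameters $r$ and $\omega\ne0$. For $r=\omega$ it is the SOR method, and a sweep costs essentially the same in both. Hadjidimos expected that the two parameters, fully exploited, would outperform every other method of the same type, and he asked for their optimum values.

For consistently ordered matrices with real Jacobi eigenvalues, the optimum was found by Avdelas and Hadjidimos [2]. There a gain over SOR requires the Jacobi eigenvalues to stay away from zero, and there is no gain for the five-point Laplacian on a fine mesh. Convergence and the choice of parameters were studied for positive definite matrices in [3], [4] and for general real matrices in [5]. We know of no earlier result in which the optimum AOR and SOR rates for a discretized boundary value problem have different orders in the mesh size.

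The purpose of this paper is to show that they do for nonlocal problems. Section 3 treats L-matrices of order $\gamma$ in $d$ dimensions, with smooth coefficients and lexicographic ordering. Table 1 gives the results.

TABLE 1. *Order of $1-\rho$ for the optimum methods, $\rho$ being the spectral radius*

| | SOR | AOR | parameters attaining the AOR order |
|---|---|---|---|
| $0<\gamma<1$ | $N^{-\gamma/2}$ | $1$ | $r=2,\ \omega=1$ |
| $\gamma=1$ | $N^{-1/2}$ | $(\log N)^{-2}$ | $r=2,\ \omega=1$ |
| $1<\gamma<2$ | $N^{-\gamma/2}$ | $N^{-2\gamma(\gamma-1)/(3\gamma-2)}$ | $r=2/(1+N^{-\gamma^2/(3\gamma-2)}),\ \omega=r/2$ |

*Note.* The last AOR order is attained for every $d$, and is proved optimal for $d\ge2$.

The pair $(2,1)$ averages the current iterate with the result of an SOR sweep with factor 2, a sweep which by itself does not converge. Section 4 compares the AOR method with all lower triangular splittings, and Section 5 applies it to a boundary integral equation of the first kind. Fast solvers for fractional equations are known, based on multigrid [6] or on fast transform preconditioners [7]. We do not claim to be faster than these. What is new is that mesh-independent convergence is obtained by point relaxation alone.

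Several tools are borrowed. Measuring a skew-symmetric matrix against a positive definite one is the idea behind the method of Concus, Golub and Widlund [8]. Fields of values of one-sided fractional differences are estimated, for another purpose, in [9]. Lemma 1 rests on a device of Kahan [10], and Lemma 2 on the angle between past and future of Helson and Szegő [11].

**2. Positive Definite Matrices.** Let $A$ be real, symmetric and positive definite. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A=(u^*Au)^{1/2}$ for the energy norm, and use the same symbols for the induced matrix norms. Set

$$K=A_U-A_L,\qquad S=A^{-1/2}KA^{-1/2},\qquad H=A^{-1/2}DA^{-1/2},\qquad k=\|S\|.$$

The matrix $S$ is skew-symmetric. Let $\eta_1\ge\dots\ge\eta_n>0$ be the eigenvalues of $H$, and let $\kappa=\eta_1/\eta_n$. Since $D-2A_L=A+K$, we have for $r\neq0$

$$(2.1)\qquad A^{1/2}L_{r,\omega}A^{-1/2}=I-\tau W^{-1},\qquad W=I+S+\sigma H,\qquad \sigma=\frac{2-r}{r},\quad \tau=\frac{2\omega}{r}.$$

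The SOR method is the case $\tau=2$. Because $W=(1+\sigma)A^{-1/2}(D-rA_L)A^{-1/2}$,

$$(2.2)\qquad \det W=(1+\sigma)^n\eta_1\cdots\eta_n .$$

Expanding the square, we also obtain

$$(2.3)\qquad \|Wv\|^2-\|(W-\tau I)v\|^2=\tau(2-\tau)\|v\|^2+2\tau\sigma\, v^*Hv.$$

We first give two lemmas. The first will locate eigenvalues of the nonnormal matrix $W$.

LEMMA 1. *Let $X$ and $Y$ be Hermitian of order $n$, and let $X$ have eigenvalues $\xi_1\ge\dots\ge\xi_n\ge0$. Let $Z=\pm X+iY$ and $\Lambda=\lceil\log_2n\rceil$.*

(a) *$Z$ has an eigenvalue $\zeta$ with $|\operatorname{Re}\zeta|\ge\xi_1-\Lambda\|Y\|$.*

(b) *If $Y$ has at least $2m$ eigenvalues $\ge y$, and $\bar\xi=(\xi_1+\dots+\xi_m)/m$, then $Z$ has an eigenvalue $\zeta$ with $|\operatorname{Re}\zeta|\le\bar\xi$ and $\operatorname{Im}\zeta\ge y-\Lambda\bar\xi$.*

*Proof.* Define $(\mathcal TB)_{jl}=i\operatorname{sgn}(j-l)B_{jl}$. In every unitarily invariant norm, the norm of $\mathcal TB$ is at most $\Lambda$ times that of $B$. To see this, bisect the index set repeatedly. This writes $\mathcal TB$ as a sum of $\Lambda$ matrices $\frac i2(B'J-JB')$, where $B'$ is a block diagonal part of $B$ and $J$ is diagonal with entries $\pm1$. Passing to a block diagonal part does not increase the norm.

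Since $-X+iY=-(X+iY)^*$, we may take the plus sign. By Schur's theorem we may take $Z$ upper triangular, with diagonal entries $\zeta_j$. The vanishing of the entries below the diagonal gives

$$X=\operatorname{diag}(\operatorname{Re}\zeta_j)-\mathcal TY,\qquad Y=\operatorname{diag}(\operatorname{Im}\zeta_j)+\mathcal TX.$$

The first identity proves (a). For (b), use as norm the sum of the $m$ largest singular values. It shows that the $m$th largest eigenvalue of $\mathcal TX$ is at most $\Lambda\bar\xi$. By Weyl's inequality and the second identity, at least $m$ of the $\zeta_j$ satisfy $\operatorname{Im}\zeta_j\ge y-\Lambda\bar\xi$. Their real parts are diagonal entries of $X$. Any $m$ such entries are nonnegative and have sum at most $m\bar\xi$, so one of them is at most $\bar\xi$. ∎

LEMMA 2. *Let $M$ be nonsingular and lower triangular. Let $u,v$ be nonzero real vectors supported on the first $j$ and the last $n-j$ indices, respectively. Then*

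$$\|I-M^{-1}A\|_A\ge\frac{|v^TAu|}{\|u\|_A\|v\|_A}.$$

*Proof.* We work in the energy inner product. Let $V$, $V'$ be the two coordinate subspaces. Choose unit vectors $u\in V$, $v\in V'$ for which $\chi=v^TAu$ is largest; then $0\le\chi<1$. The projection of $v$ on $V$ is $\chi u$, and that of $u$ on $V'$ is $\chi v$. Hence $e=v-\chi u$ is orthogonal to $V$, has length $(1-\chi^2)^{1/2}$, and lies at distance $\chi(1-\chi^2)^{1/2}$ from $V'$. Orthogonality to $V$ means that $Ae\in V'$, so $M^{-1}Ae\in V'$. Therefore $\|e-M^{-1}Ae\|_A\ge\chi\|e\|_A$. ∎

THEOREM 1. *For every real symmetric positive definite $A$ the following hold.*

(a) $\rho(L_{2,1})=\|L_{2,1}\|_A=k/(1+k^2)^{1/2}$.

(b) $\|L_{\omega,\omega}\|_A\ge(\kappa^{1/2}-1)/(\kappa^{1/2}+1)$ *for all* $\omega$.

(c) $\|L_{r,\omega}\|_A\ge(\nu-2)/(\nu+2)$ *for all $r,\omega$, where* $\nu=\min(\kappa,k)$.

*Proof.* (a) Here $W=I+S$ is normal, with eigenvalues $1+it$ where $\max|t|=k$. Apply (2.1) with $\tau=1$.

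(b) Since $\det L_{\omega,\omega}=(1-\omega)^n$, we have the classical bound

$$(2.4)\qquad \rho(L_{\omega,\omega})\ge|\omega-1|.$$

We may thus assume $0<\omega<2$, that is, $\sigma>0$. If $Hv=\eta v$ and $\|v\|=1$, then $\|Wv\|\ge\operatorname{Re}v^*Wv=1+\sigma\eta$. So (2.3) gives $\|L_{\omega,\omega}\|_A\ge|1-\sigma\eta|/(1+\sigma\eta)$. Now either $\sigma\eta_1\ge\kappa^{1/2}$ or $\sigma\eta_n\le\kappa^{-1/2}$.

(c) Suppose that $q=\|L_{r,\omega}\|_A<1$, and put $p=(1+q)/(1-q)$. The matrix $Z=\omega^{-1}A^{-1/2}(D-rA_L)A^{-1/2}$ has the form $\alpha(I+S)+\alpha'H$, and $\|Zv-v\|\le q\|Zv\|$. For unit vectors $v$ this implies

$$\frac1{1+q}\le\|Zv\|\le\frac1{1-q},\qquad 2\operatorname{Re}v^*Zv\ge1+(1-q^2)\|Zv\|^2\ge\frac2{1+q}.$$

Consequently,

$$(\kappa-1)\alpha=\kappa(\alpha+\alpha'\eta_n)-(\alpha+\alpha'\eta_1)\ge\frac{\kappa-p}{1+q}.$$

If $\kappa>2p$, then $\alpha\ge1/(2+2q)$, and $\alpha k\le\|Z\|$ gives $k\le2p$. In all cases $\nu\le2p$, which is (c). ∎

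Thus, on a family of matrices with $\kappa\to\infty$, the SOR method never contracts the energy norm uniformly. If any AOR methods do, then so does the single method $(r,\omega)=(2,1)$.

**3. Nonlocal L-Matrices.** Fix $d\ge1$ and $0<\gamma<2$. We write $X\lesssim Y$ if $X\le CY$ with a constant depending only on the fixed data, and $X\asymp Y$ if also $Y\lesssim X$. In particular, constants do not depend on $N$, $r$, $\omega$ or the scale $R$ used below. The integer $N$ is assumed sufficiently large. Our assumptions are as follows.

(i) The weights $w:\mathbb Z^d\to[0,\infty)$ are even and summable, $w(0)=0$, and

$$a(\theta):=\sum_zw(z)(1-\cos z\cdot\theta)\asymp|\theta|^\gamma\quad\text{on }[-\pi,\pi]^d.$$

(ii) The coefficient $c$ on $\mathbb R^d\times\mathbb R^d$ is symmetric in its two arguments and has a positive lower bound. It is of class $C^2$, and is bounded together with its first and second derivatives.

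(iii) The set $\Omega=\Omega_N\subset\mathbb Z^d$ contains a cube $Q$ of $N^d$ lattice points and has $n\lesssim N^d$ points. Its shape is otherwise arbitrary.

Vectors on $\Omega$ are extended by zero, and $A$ is defined by

$$(3.1)\qquad (Au)(x)=\sum_{y\in\mathbb Z^d}c(x/N,y/N)\,w(y-x)\,(u(x)-u(y)),\qquad x\in\Omega.$$

The points are numbered in the lexicographic order $\prec$, with $x_1$ as the leading coordinate. Assumption (i) holds for $w(z)=|z|^{-d-\gamma}$, for the power $\gamma/2$ of the $(2d+1)$-point Laplacian of $\mathbb Z^d$, and for sums of one-dimensional operators of these kinds along the axes.

Let $A_0,K_0$ be the matrices $A,K$ for $c\equiv1$. Put $\hat u(\theta)=\sum_x u(x)e^{-ix\cdot\theta}$, and let $\int$ denote the mean over $[-\pi,\pi]^d$. Then

$$v^*A_0u=\int a\,\hat u\,\overline{\hat v},\qquad v^*K_0u=i\int\tilde a\,\hat u\,\overline{\hat v},\qquad \tilde a(\theta)=2\sum_{z\succ0}w(z)\sin z\cdot\theta .$$

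Since $u^*Au=\frac12\sum_{x,y}c(x/N,y/N)w(y-x)|u(x)-u(y)|^2$, we have $\|u\|_A\asymp\|u\|_{A_0}$. Also $u^*Du\asymp\|u\|^2$. For $R\ge2$ define

$$\Phi(R)=1\ \ (\gamma<1),\qquad \Phi(R)=\log R\ \ (\gamma=1),\qquad \Phi(R)=R^{\gamma-1}\ \ (\gamma>1).$$

Averaging (i) over $[-1/R,1/R]^d$ gives the first of the following bounds, and summation over dyadic shells gives the other two:

$$(3.2)\qquad \sum_{|z|>R}w(z)\lesssim R^{-\gamma},\qquad\sum_{|z|\le R}|z|w(z)\lesssim R^{1-\gamma}\Phi(R),\qquad\sum_{|z|\le R}|z|^2w(z)\lesssim R^{2-\gamma}.$$

By the *tent* on a lattice cube of side $\ell\ge3$ we mean the distance to the outer layer of the cube, extended by zero. If $f$ is a linear combination of tents on disjoint cubes of side $\ell$, then $\sum_j\|f(\cdot+e_j)-f\|^2\lesssim\ell^{-2}\|f\|^2$, where the $e_j$ are the coordinate vectors. By Parseval's identity and Jensen's inequality,

$$(3.3)\qquad \int|\theta|^s|\hat f|^2\lesssim\ell^{-s}\|f\|^2,\qquad0<s\le2.$$

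Three lemmas describe the matrices $H$ and $S$.

LEMMA 3. *We have $\eta_j\lesssim(N^d/j)^{\gamma/d}$ for all $j$. Moreover, $\eta_1\asymp N^\gamma$, $\eta_n\asymp1$ and $(\eta_1\cdots\eta_n)^{1/n}\lesssim1$.*

*Proof.* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A_0$, with orthonormal eigenvectors $u_l$. By the minimax principle, $\eta_j\asymp1/\lambda_j$.

We use the argument of Li and Yau [12]. The function $\sum_{l\le j}|\hat u_l|^2$ has mean $j$, and it is at most $n$ by Bessel's inequality. So at least half of its mass lies where $|\theta|\gtrsim(j/n)^{1/d}$. Hence $j\lambda_j\ge\lambda_1+\dots+\lambda_j\gtrsim j(j/n)^{\gamma/d}$. This proves the first assertion, and the last follows from $n!\ge(n/e)^n$.

The tent on $Q$ gives $\lambda_1\lesssim N^{-\gamma}$ by (3.3). Finally, $\sum_z w(z)\le\lambda_n\le\max a$. ∎

LEMMA 4. *For all $R\ge2$ and all $v$,*

$$\|Sv\|^2\lesssim\Phi(R)^2\left(\|v\|^2+R^{-\gamma}v^*Hv\right).$$

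*In particular, $k\lesssim\Phi(N)$. If $\gamma<1$, then $k_*:=\sup_{\theta\neq0}|\tilde a(\theta)|/a(\theta)$ is finite, and $k\le k_*$ when $c\equiv1$.*

*Proof.* We first remove the coefficient. Let $g(s)=c(s,s)^{1/2}$, $G=\operatorname{diag}(g(x/N))$ and $E=K-GK_0G$. The function $c(s,t)-g(s)g(t)$ is symmetric and vanishes for $s=t$. By (ii) it is therefore $O(\min(1,|s-t|^2))$. So the absolute row and column sums of $E$ are bounded by a constant times

$$(3.4)\qquad \sum_zw(z)\min(1,|z|^2/N^2)\lesssim N^{-\gamma}.$$

Lemma 3 gives $N^{-\gamma}\|u\|^2\lesssim\|u\|_A^2$. The functions $g$ and $1/g$ are bounded and Lipschitz. The product rule for differences and (3.4) thus give $\|G^{\pm1}u\|_{A_0}^2\lesssim\|u\|_{A_0}^2+N^{-\gamma}\|u\|^2$. It follows that

$$(3.5)\qquad |u'^*Eu|\lesssim\|u'\|_A\|u\|_A,\qquad\|Gu\|_{A_0}\asymp\|u\|_A.$$

Next, split the sum defining $\tilde a(\theta)$ at $|z|=T:=2+1/|\theta|\asymp1/|\theta|$. By (3.2), $|\tilde a(\theta)|\lesssim|\theta|^\gamma\Phi(T)$. This proves the assertions about $k_*$. The function $\Phi$ is nondecreasing. Since $\gamma<2$, we also have $T^{-\gamma}\Phi(T)^2\lesssim R^{-\gamma}\Phi(R)^2$ for $T\ge R$. Considering $T\le R$ and $T\ge R$ separately, we obtain

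$$\tilde a(\theta)^2/a(\theta)\lesssim\Phi(R)^2\left(a(\theta)+R^{-\gamma}\right).$$

The Cauchy–Schwarz inequality and (3.5) now give

$$|u'^*Ku|\lesssim\Phi(R)\,\|u'\|_A\left(\|u\|_A^2+R^{-\gamma}u^*Du\right)^{1/2}.$$

Take the supremum over $\|u'\|_A=1$ and put $v=A^{1/2}u$. The bound on $k$ follows on taking $R=N$. ∎

LEMMA 5. *Let $R\le N/2$ be sufficiently large. The Hermitian matrix $-iS$ has at least $\lfloor N/R\rfloor^d$ eigenvalues $\ge y(R)$, where*

(a) *$y(R)\gtrsim\Phi(R)$ if $\gamma\ge1$;*

(b) *$y(R)\to k_*$ as $R\to\infty$, if $\gamma<1$ and $c\equiv1$.*

*Proof.* Place $\lfloor N/R\rfloor^d$ disjoint cubes of side $\lfloor R\rfloor$ in $Q$. Let $f$ be any unit vector in the span of their tents, and let $u(x)=e^{i\theta_0\cdot x}f(x)$. Then

$$(3.6)\qquad -iu^*K_0u=\int\tilde a(\theta_0+\theta)|\hat f(\theta)|^2,\qquad u^*A_0u=\int a(\theta_0+\theta)|\hat f(\theta)|^2.$$

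For (b), fix $\theta_0\ne0$ with $\tilde a(\theta_0)/a(\theta_0)$ as close to $k_*$ as desired. This is possible because $\tilde a$ is odd and $a$ is even. By (3.3) and continuity, the two quantities in (3.6) tend to $\tilde a(\theta_0)$ and $a(\theta_0)$ as $R\to\infty$, uniformly in $f$ and $N$. The minimax principle gives (b).

For (a), put $\psi(R)=R^{1-\gamma}\Phi(R)$, which is $\log R$ or $1$. We claim that, for small $\varepsilon>0$,

$$(3.7)\qquad \sum_{|z|\le1/\varepsilon}|z_1|w(z)\gtrsim\psi(1/\varepsilon).$$

For $\gamma>1$ this holds because, by (i), $w(z)>0$ for some $z$ with $z_1\neq0$. For $\gamma=1$ we use $\int_\varepsilon^1(1-\cos tz_1)t^{-2}dt\le\min(\pi|z_1|/2,\,2/\varepsilon)$. Together with (i) and (3.2), this gives

$$\log(1/\varepsilon)\lesssim\int_\varepsilon^1a(te_1)t^{-2}dt\lesssim1+\sum_{|z|\le1/\varepsilon}|z_1|w(z),$$

and (3.7) follows. Since $z\succ0$ implies $z_1\ge0$, we deduce for small $\varepsilon$ that

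$$\tilde a(\varepsilon e_1)=\sum_zw(z)\sin\varepsilon|z_1|\ge\frac\varepsilon2\sum_{|z|\le1/\varepsilon}|z_1|w(z)-C\varepsilon^\gamma\gtrsim\varepsilon\psi(1/\varepsilon).$$

Take $\theta_0=(t/R)e_1$, with $t$ large and $R\ge t^2$. Then $\tilde a(\theta_0)\gtrsim t\psi(R)/R$. By (3.2),

$$|\tilde a(\theta_0+\theta)-\tilde a(\theta_0)|\lesssim\psi(R)|\theta|+R^{-\gamma}.$$

By (3.3), the mean of the right side against $|\hat f|^2$ is $\lesssim\psi(R)/R$. None of these constants depends on $t$. We may therefore fix $t$ so large that $-iu^*K_0u\gtrsim\psi(R)/R=\Phi(R)R^{-\gamma}$. With $t$ fixed, (3.3) and (3.6) give $u^*A_0u\lesssim R^{-\gamma}$.

Finally let $v=G^{-1}u$. Since $\Phi(R)\to\infty$, (3.5) shows that $-iv^*Kv\gtrsim\Phi(R)\,v^*Av$ for large $R$. The minimax principle gives (a). ∎

We can now prove the main result. Put

$$\delta_{\rm AOR}=1-\inf_{r,\omega}\rho(L_{r,\omega}),\qquad\delta_{\rm SOR}=1-\inf_\omega\rho(L_{\omega,\omega}),\qquad\beta=\frac{2\gamma(\gamma-1)}{3\gamma-2},$$

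the infima being over all real parameters. For $1<\gamma<2$ we have $\gamma-1<\beta<\gamma/2$.

THEOREM 2. *Let $A$ be the lexicographically ordered matrix (3.1), under assumptions* (i)–(iii). *Then $\delta_{\rm SOR}\asymp N^{-\gamma/2}$, whereas*

$$\delta_{\rm AOR}\asymp\begin{cases}1,&0<\gamma<1,\\ (\log N)^{-2},&\gamma=1,\\ N^{-\beta},&1<\gamma<2,\ d\ge2.\end{cases}$$

*In every dimension $d\ge1$, the parameters of Table 1 make $1-\|L_{r,\omega}\|_A$ at least of the order stated.*

*Proof.* We first show that the orders are attained. For the AOR method with $\gamma\le1$ this follows from Theorem 1(a) and $k\lesssim\Phi(N)$. In the other cases we use

$$\|Wv\|^2\le3\left(\|v\|^2+\|Sv\|^2+\sigma^2\eta_1v^*Hv\right).$$

For $\gamma>1$ take

$$(3.8)\qquad R=N^{\gamma/(3\gamma-2)},\qquad\text{so that}\qquad R^{2\gamma-2}=(N/R)^\gamma=N^\beta,$$

and let $\sigma=R^{-\gamma}$, $\tau=1$. These are the parameters of Table 1. Lemmas 3 and 4 give $\|Wv\|^2\lesssim N^\beta(\|v\|^2+\sigma v^*Hv)$. By (2.1) and (2.3), $1-\|L_{r,\omega}\|_A^2\gtrsim N^{-\beta}$.

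For the SOR method take $\sigma=N^{-\gamma/2}$. Lemma 3, and Lemma 4 with $R=2$, give $\|Wv\|^2\lesssim v^*Hv$. By (2.3), $1-\|L_{\omega,\omega}\|_A^2\gtrsim N^{-\gamma/2}$.

It remains to show that no parameters do better. Let $\rho=\rho(L_{r,\omega})<1$. If $r=0$, the eigenvalues are $1-\omega/\eta_j$, so that $1-\rho\le2/\kappa\lesssim N^{-\gamma}$. This is smaller than all the orders claimed. Let then $r\ne0$. Choose a threshold $\sigma_0=\sigma_0(N)\le1$ such that

$$(3.9)\qquad \frac{\sigma_0N^\gamma}{\Phi(N)\log N}\to\infty.$$

We distinguish two cases.

*Case I: $|\sigma|\ge\sigma_0$.* Apply Lemma 1(a) to $W-I$, with $X=|\sigma|H$ and $Y=-iS$. By Lemmas 3 and 4 and (3.9), $W$ has an eigenvalue $\zeta$ with

$$|\zeta|\ge|\sigma|\eta_1-\Lambda k-1\gtrsim|\sigma|N^\gamma.$$

By (2.2) and Lemma 3, it also has an eigenvalue $\zeta'$ with $|\zeta'|\lesssim|1+\sigma|\le2|\sigma|/\sigma_0$. Convergence requires $|\tau|<2|\zeta'|$. Therefore

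$$(3.10)\qquad 1-\rho\le|\tau/\zeta|\lesssim(\sigma_0N^\gamma)^{-1}.$$

*Case II: $|\sigma|<\sigma_0$.* Let $R$ and $y(R)$ be as in Lemma 5. Apply Lemma 1(b) with $m=\lfloor\frac12\lfloor N/R\rfloor^d\rfloor\asymp(N/R)^d$. We obtain an eigenvalue $\zeta$ of $W$ with

$$(3.11)\qquad |\operatorname{Re}\zeta-1|\le\bar\xi,\qquad\operatorname{Im}\zeta\ge y(R)-\Lambda\bar\xi.$$

By Lemma 3, $\bar\xi\lesssim\sigma_0R^\gamma$ if $\gamma<d$, and $\bar\xi\lesssim\sigma_0R^\gamma\log N$ if $\gamma=d=1$. Since $\tau$ is real, $\rho\ge|\zeta-\tau|/|\zeta|\ge|\operatorname{Im}\zeta|/|\zeta|$. Hence

$$(3.12)\qquad 1-\rho\le(\operatorname{Re}\zeta)^2/|\zeta|^2.$$

We now choose $\sigma_0$ and $R$. If $\gamma>1$ and $d\ge2$, take $R$ from (3.8) and $\sigma_0=R^{-\gamma}$. Condition (3.9) holds because $\beta>\gamma-1$. In Case I we get $1-\rho\lesssim N^{-\beta}$. In Case II, $\bar\xi\lesssim1$ and $\operatorname{Im}\zeta\gtrsim R^{\gamma-1}$, so (3.12) gives the same bound.

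If $\gamma=1$, take $\sigma_0=N^{-\gamma/2}$ and $R=N^{1/4}$. In Case I we get $1-\rho\lesssim N^{-1/2}$. In Case II, $\Lambda\bar\xi\to0$ and $\operatorname{Im}\zeta\gtrsim\log N$, so $1-\rho\lesssim(\log N)^{-2}$. If $\gamma<1$, the bound $\delta_{\rm AOR}\le1$ is trivial.

For the SOR method take $\sigma_0=N^{-\gamma/2}$, which satisfies (3.9) for every $\gamma<2$. If $|\sigma|\ge\sigma_0$, then (3.10) gives $1-\rho\lesssim N^{-\gamma/2}$. Otherwise $|2-\omega|\lesssim N^{-\gamma/2}$, and (2.4) gives the same bound. ∎

For constant coefficients and $\gamma<1$, the limit of the optimum parameters can also be found. It does not depend on $\gamma$, the dimension, the weights or the domain.

THEOREM 3. *In Theorem 2 let $\gamma<1$ and $c\equiv1$, and put $\rho_*=k_*/(1+k_*^2)^{1/2}$. Then $\|L_{2,1}\|_A\le\rho_*$ for every $N$, and*

$$\lim_{N\to\infty}\ \inf_{r,\omega}\rho(L_{r,\omega})=\rho_*.$$

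*Every sequence of parameters with $\rho(L_{r_N,\omega_N})\to\rho_*$ converges to $(2,1)$.*

*Proof.* The first assertion follows from Theorem 1(a) and $k\le k_*$.

Consider any parameters for which $\limsup\rho\le\rho_*$ as $N\to\infty$. Take $\sigma_0=N^{-\gamma/2}$ and $R=N^{1/4}$ in the preceding proof. For large $N$, both $r=0$ and Case I are excluded, since they force $\rho\to1$. Thus $\sigma\to0$ and $r\to2$.

In Case II we have $\Lambda\bar\xi\to0$. Every eigenvalue of $W$ has imaginary part at most $k\le k_*$. So (3.11) and Lemma 5(b) provide eigenvalues $\zeta\to1+ik_*$. Since $|\tau|<2|\zeta|$ is bounded,

$$\rho^2\ge\frac{|\zeta-\tau|^2}{|\zeta|^2}=\rho_*^2+\frac{(1-\tau)^2}{1+k_*^2}+o(1).$$

Hence $\rho\to\rho_*$ and $\tau\to1$, so that $\omega\to1$. Applying this to parameters within $1/N$ of the infimum gives the stated limit. ∎

**4. Arbitrary Lower Triangular Splittings.** In [1] the coefficient of the new iterate is lower triangular and depends linearly on $D$ and $A_L$. We now allow it to be any nonsingular lower triangular matrix $M$, so that there are $n(n+1)/2$ parameters instead of two. For a given numbering of $\Omega$, put

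$$q(A)=\inf_M\|I-M^{-1}A\|_A.$$

THEOREM 4. *Let $A$ be given by (3.1), under assumptions* (i)–(iii).

(a) *If $\gamma\ge1$, then $1-q(A)\lesssim1/\Phi(N)$, uniformly over all numberings of $\Omega$.*

(b) *Let $\gamma<1$ and $c\equiv1$, and suppose that $a(te_1)/|t|^\gamma$ has a limit as $t\to0$. For the lexicographic numbering, $\liminf_{N\to\infty}q(A)\ge\sin(\pi\gamma/2)$.*

*Proof.* (a) Let $Q'$ be a cube in the middle of $Q$ whose side $\ell\in(N/8,N/4]$ is a power of 2. Choose $0\le\varphi\le1$, supported in $Q$ and equal to 1 on $Q'$, with Lipschitz constant $\lesssim1/N$. As in (3.3), $\|\varphi\|_A^2\lesssim N^{d-\gamma}$.

Let $F$ be an initial segment of the numbering which contains exactly half of $Q'$. Write $\varphi=u+v$, where $u$ is the restriction of $\varphi$ to $F$. The energy distance from $u$ to the line through $v$ is at most $\|\varphi\|_A$. Hence Lemma 2 gives

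$$(4.1)\qquad 1-q(A)^2\le\|\varphi\|_A^2/\|u\|_A^2.$$

For $t=1,2,4,\dots,\ell$, let $P(t)$ be the number of pairs $x\in Q'\cap F$, $y\in Q'\setminus F$ with $|x-y|_\infty<2t$. Divide $Q'$ into cubes $B$ of side $t$, and let $p_B$ be the proportion of $B$ lying in $F$. Counting pairs in one cube, or in two cubes $B\sim B'$ with a common face, we get

$$P(t)\gtrsim t^{2d}\Big(\sum_Bp_B(1-p_B)+\sum_{B\sim B'}|p_B-p_{B'}|\Big).$$

The mean of the $p_B$ is $\frac12$. The discrete $\ell^1$ Poincaré inequality therefore gives

$$\sum_B|p_B-\tfrac12|\lesssim\frac\ell t\sum_{B\sim B'}|p_B-p_{B'}|.$$

Also $|p-\frac12|+2p(1-p)\ge\frac12$ for $0\le p\le1$. Summing this over the $(\ell/t)^d$ cubes, we find $P(t)\gtrsim t^{d+1}\ell^{d-1}$.

The weights $|z|^{-d-\gamma}$ satisfy (i), so they define an equivalent energy. Consequently,

$$\|u\|_A^2\gtrsim\sum_{x\ne y}\frac{|u(x)-u(y)|^2}{|x-y|^{d+\gamma}}\gtrsim\sum_tt^{-d-\gamma}P(t)\gtrsim N^{d-1}\sum_tt^{1-\gamma}\gtrsim N^{d-\gamma}\Phi(N).$$

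Substitution in (4.1) proves (a).

(b) For real $f\in H^1(\mathbb R)$ with Fourier transform $\hat f$, put

$$\chi(f)=\Big|\int_{\mathbb R}|\xi|^\gamma\hat f(\xi)^2d\xi\Big|\Big/\int_{\mathbb R}|\xi|^\gamma|\hat f(\xi)|^2d\xi .$$

The function $(\varepsilon+i\xi)^{-(1+\gamma)/2}(1+i\varepsilon\xi)^{-2}$ is the transform of a real $f\in H^1(\mathbb R)$ which vanishes on the negative axis. As $\varepsilon\to0$, only the range $\varepsilon<|\xi|<1/\varepsilon$ contributes unboundedly to the two integrals. They equal

$$4\cos\frac{\pi(1+\gamma)}2\,\log\frac1\varepsilon+O(1)\qquad\text{and}\qquad4\log\frac1\varepsilon+O(1),$$

respectively. By approximation in $H^1$, there are thus real $f\in C_c^\infty(0,\infty)$ with $\chi(f)$ arbitrarily close to $\sin(\pi\gamma/2)$.

Fix such an $f$, and place the origin at a central point of $Q$. Write $x=(x_1,x')$, and choose a real nonzero $\varphi\in C_c^\infty((-\frac14,\frac14)^{d-1})$, with $\varphi=1$ if $d=1$. Put

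$$u(x)=f(-x_1/\ell)\varphi(x'/N),\qquad v(x)=f(x_1/\ell)\varphi(x'/N).$$

For fixed large $\ell$ and all large $N$, these vectors are supported in $Q$, and the support of $u$ precedes that of $v$. As $N\to\infty$, the transform of $\varphi(\cdot/N)$ concentrates at the origin. So the quotient in Lemma 2 tends to

$$\Big|\int_{-\pi}^\pi a(te_1)f_\ell(t)^2dt\Big|\Big/\int_{-\pi}^\pi a(te_1)|f_\ell(t)|^2dt,\qquad f_\ell(t)=\sum_jf(j/\ell)e^{-ijt}.$$

By Poisson summation, $\ell^{-1}f_\ell(\xi/\ell)=\hat f(\xi)+O(\ell^{-p})$ for every $p$, uniformly for $|\xi|\le\pi\ell$. Substitute $t=\xi/\ell$ and let $\ell\to\infty$. By the hypothesis on $a$ and dominated convergence, the last quotient tends to $\chi(f)$. This proves (b). ∎

By part (a), the threshold $\gamma=1$ for uniform energy contraction cannot be reached by another ordering or another triangular splitting. Part (b) is sharp for the Grünwald–Letnikov scheme. Its weights are $w(\pm je_l)=g_j$ for $j\ge1$ and $1\le l\le d$, where $\sum_{j\ge1}g_js^j=1-(1-s)^\gamma$, and $w=0$ elsewhere.

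COROLLARY. *For the lexicographically ordered Grünwald–Letnikov scheme with $0<\gamma<1$ and $c\equiv1$, in any dimension and on domains satisfying* (iii), *we have $\|L_{2,1}\|_A\le\sin(\pi\gamma/2)$ and*

$$\lim_{N\to\infty}\|L_{2,1}\|_A=\lim_{N\to\infty}\inf_{r,\omega}\rho(L_{r,\omega})=\lim_{N\to\infty}q(A)=\sin\frac{\pi\gamma}2.$$

*Proof.* The $g_j$ are positive with sum 1, and $a-i\tilde a=2\sum_l(1-e^{i\theta_l})^\gamma$. Each term has argument at most $\pi\gamma/2$ in modulus, and this bound is approached along $\theta=te_1$ as $t\to0$. Hence (i) holds, $k_*=\tan(\pi\gamma/2)$, and $a(te_1)/|t|^\gamma\to2\cos(\pi\gamma/2)$. Apply Theorems 3 and 4(b), noting that $q(A)\le\|L_{2,1}\|_A$. ∎

*Numerical Example.* Take this scheme with $d=1$, $\gamma=\frac12$ and $\Omega=\{1,\dots,N\}$. Then $\|L_{2,1}\|_A\le2^{-1/2}<0.708$. So 40 AOR sweeps reduce the energy norm of the error by a factor of $10^6$, for every $N$.

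For an irreducible Stieltjes matrix with Jacobi spectral radius $\mu$, the theory of Kahan and Varga [13, Chapter 4] gives $\min_\omega\rho(L_{\omega,\omega})\ge(1-s)/(1+s)$, where $s=(1-\mu^2)^{1/2}$. The Rayleigh quotient of the constant vector shows that

$$1-\mu\le\frac{\Gamma(N+\frac12)}{\Gamma(\frac32)\Gamma(N+1)}\le\frac2{(\pi N)^{1/2}}.$$

The optimum SOR spectral radius is therefore at least $0.738$, $0.909$ and $0.970$ for $N=10^4$, $10^6$ and $10^8$, respectively.

**5. Boundary Element Matrices.** The method $(2,1)$ is also effective without a lattice or the L-matrix sign pattern. Let $\Sigma$ be the boundary of a bounded Lipschitz polyhedron in $\mathbb R^3$, with coordinates chosen so that $x_1$ is not constant on any face. Let $T_1,\dots,T_n$ be a triangulation of $\Sigma$ from a shape-regular, quasi-uniform family, with largest diameter $h\le\frac12$. Then $n\asymp h^{-2}$. Number the triangles so that the first coordinates of their centroids do not decrease. The Galerkin matrix of the single layer potential has the entries

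$$(5.1)\qquad a_{jl}=\int_{T_j}\int_{T_l}\frac{dS_y\,dS_x}{4\pi|x-y|}.$$

We identify vectors with piecewise constant functions and use the following standard facts [14]. The spaces $H^s(\Sigma)$, $|s|\le1$, form an interpolation scale in which $H^{-s}$ is dual to $H^s$. Ellipticity of the single layer operator and the inverse inequality give, for piecewise constant $u$,

$$(5.2)\qquad \|u\|_A\asymp\|u\|_{H^{-1/2}},\qquad h^{1/2}\|u\|_{L^2}\lesssim\|u\|_{H^{-1/2}}.$$

Constants now depend only on $\Sigma$, the coordinates and the regularity of the mesh family.

THEOREM 5. *For the matrix (5.1), under the assumptions above,*

$$1-\|L_{2,1}\|_A\gtrsim(\log(1/h))^{-2},\qquad\text{while}\qquad1-\|L_{\omega,\omega}\|_A\lesssim h^{1/2}\quad\text{for all }\omega.$$

*Proof.* Let $x\in\Sigma$. The part of $\Sigma$ within distance $t$ of $x$ has area $\lesssim t^2$. Its intersection with the slab $|y_1-x_1|\le2h$ has area $\lesssim t\min(t,h)$, because the slab meets each face within a strip of width $\lesssim h$. Summation over dyadic $t$ gives

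$$(5.3)\qquad \int_\Sigma\frac{dS_y}{|x-y|}\lesssim1,\qquad\int_{|x-y|\ge h}\frac{dS_y}{|x-y|^2}\lesssim\log\frac1h,\qquad\int_{|x_1-y_1|\le2h}\frac{dS_y}{|x-y|}\lesssim h\log\frac1h.$$

The matrix $K$ is the Galerkin matrix of the kernel which equals $\operatorname{sgn}(j-l)/(4\pi|x-y|)$ on $T_j\times T_l$. We compare it with the integral operator $P$ whose kernel is

$$p(x,y)=\frac{\phi((x_1-y_1)/h)}{4\pi\max(|x-y|,h)},\qquad\phi(t)=\max(-1,\min(1,t)).$$

Because of the numbering, the two kernels agree when $|x_1-y_1|>2h$. Elsewhere they differ by at most $1/(2\pi|x-y|)$. By (5.3) and Schur's test, their difference defines an operator of norm $\lesssim h\log(1/h)$ on $L^2$.

The kernel $p$ is Lipschitz, and almost everywhere

$$|\nabla_xp(x,y)|\lesssim\frac{\mathbf 1_{|x_1-y_1|\le h}}{h|x-y|}+\frac{\mathbf 1_{|x-y|\ge h}}{|x-y|^2}.$$

Schur's test and (5.3), applied to $p$ and $\nabla_xp$, show that $P:L^2\to H^1$ has norm $\lesssim\log(1/h)$. Since $p(y,x)=-p(x,y)$, duality gives the same bound for $P:H^{-1}\to L^2$. Interpolation gives it for $P:H^{-1/2}\to H^{1/2}$. Using (5.2), we conclude that

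$$|v^*Ku|\lesssim\log\frac1h\,\Big(\|u\|_{H^{-1/2}}\|v\|_{H^{-1/2}}+h\|u\|_{L^2}\|v\|_{L^2}\Big)\lesssim\log\frac1h\,\|u\|_A\|v\|_A.$$

Thus $k\lesssim\log(1/h)$, and Theorem 1(a) gives the first assertion.

Next, $a_{jj}\asymp h^3$. The quotient $u^*Du/u^*Au$ is therefore $\asymp h$ for the constant vector, and it equals 1 for a coordinate vector. Hence $\kappa\gtrsim1/h$, and Theorem 1(b) gives the second assertion. ∎

**6. Final Remarks.** Identity (2.3) explains the value of the second parameter. For the SOR method its first term vanishes, so all the damping must come from $2-r$. This quantity cannot be large without slowing the smooth error components. The choice $\omega=r/2$ maximizes the first term, so that $r$ may be taken at or near 2. For the matrices of Section 3 the resulting gain is a power of $N$ for every $\gamma<2$. The exponent of the gain tends to zero as $\gamma\to2$, in agreement with [2].

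Two questions remain. For $d=1$ and $1<\gamma<2$ we have shown that the order $N^{-\beta}$ is attained, but not that it is optimal. Also, Theorem 4 and the SOR estimate in Theorem 5 concern the energy norm of one sweep, and we have not proved their analogues for the spectral radius.
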